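# IDENTIFICATION OF CLUSTERS AFTER THE REMOVAL OF NOISE POINTS USING LOW-DEGREE FORESTS

Claude

*Autonomous unpublished manuscript*

Olman, Xu and Xu showed that each single-linkage cluster occupies one substring, a "valley", of the order in which Prim's algorithm selects the data points. A single stray point can hide such a cluster. We extend their theorem to all the data sets obtained by removing up to $t$ points. For any $n$ points with a symmetric distance and any $t\ge1$, we construct one family of strings of total length $O(tn\log^3 n)$ with the following property. After any $f\le t$ points are removed, every cluster, at every distance threshold, is a union of $1+O(f^2\log^4 n)$ substrings. For $t<n/2$, length $\Omega(tn)$ is necessary in the worst case, even if $o(\sqrt n)$ substrings are allowed. We also give a deterministic index of size $\tilde O(t^2n)$. It processes a given set of $f\ge 1$ removed points in $\tilde O(f^2)$ time, and then identifies the cluster of any remaining point at any threshold in $\tilde O(f)$ time. In particular, it returns exact minimax distances under multiple vertex failures.

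## 1 Introduction

Regulatory binding sites can be sought as dense groups of similar fragments among many unrelated ones. Olman, Xu and Xu [1] based such a search on the following theorem. List the data points as Prim's algorithm selects them, and plot the lengths of the selecting edges. Then the clusters are exactly the valleys of the plot (their Theorems 3 and 4). Their clusters are those of single linkage [2], and a similar plot underlies OPTICS [3].

The weakness of these clusters is their sensitivity to noise. A few background points can bridge two groups, or tie a group to the background. It is therefore natural to consider sets that become clusters once some points are discarded [4]. Each choice of discarded points has its own Prim order, which may bear little resemblance to the original one. We ask whether one short representation, built in advance, can serve all choices of at most $t$ points.

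Earlier work answers parts of the algorithmic side of this question. Minimum spanning trees can be repaired efficiently after the loss of one vertex [5] or of several edges [6]. For several vertices and *one fixed threshold*, the problem is that of connectivity under vertex failures. Duan and Pettie [7] solved it with a hierarchy of low-degree forests, and their bounds were improved in [8,9]. Most recently, Bhattacharya, Farokhnejad, Saranurak and Wang [10] obtained $\tilde O(m)$ space and $\tilde O(tm)$ preprocessing time for a graph with $m$ edges. Their oracle takes $\tilde O(f^2)$ time to process $f\le t$ failures and $O(f)$ time per query. (Throughout, $\tilde O$ hides powers of $\log n$.) A cluster hierarchy, however, can have $n-1$ thresholds, and one oracle per threshold takes at least quadratic space. The vertex-failure distance oracles of [11,12] take lengths into account, but their answers are approximate.

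Here we treat all thresholds at once, and exactly. The starting point is that a single low-degree forest can be made to work for every threshold. Our main result, Theorem 4, writes every cluster that remains after a removal as a union of few substrings of a fixed family. When nothing is removed, it gives the single valley of [1]. Theorem 5 shows that the size of the family is optimal up to logarithmic factors for $t\le n^{1/5}$, and that one linear order cannot suffice even for $t=1$. Theorems 6 and 7 identify the relevant substrings. Up to logarithmic factors, they attain for all thresholds the three time bounds that [10] attains for one, at the price of a factor $t$ in space. We know of no earlier exact structure for this problem with size $n\cdot\mathrm{poly}(t,\log n)$ and response time $\mathrm{poly}(t,\log n)$.

Several ingredients are borrowed. The use of levels, the distinction between affected and unaffected components, and artificial edges come from [7]. The product form of these edges, and the subtraction of their counts within Borůvka's algorithm, come from [8].

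## 2 Low-Degree Forests *versus* Clusters

Let $D$ be a set of $n\ge2$ points, and let $G$ be a connected simple undirected graph on $D$ with $m$ edges of real length $\rho$. In [1] the graph is complete. We allow ties and do not assume the triangle inequality. Two points are *$r$-adjacent* if an edge of length at most $r$ joins them.

**Definition 1:** For real $r$, the *$r$-clusters* of a graph with edge lengths are the connected components of its $r$-adjacency relation. The $r$-clusters of $S\subseteq D$ are those of the subgraph induced by $S$. A *cluster* is an $r$-cluster for some $r$. □

For complete $G$ this agrees with [1], where $C$ is a cluster of $S$ if, for each nonempty $A\subsetneq C$, the points of $S-A$ nearest to $A$ lie in $C$. An $r$-cluster clearly has this property. Conversely, let $C$ have the property, with $|C|\ge2$, and let $r$ be the least threshold at which $C$ is connected by its own edges. Each component of $C$ under the edges shorter than $r$ is at distance exactly $r$ from the rest of $C$. It is therefore at distance more than $r$ from $S-C$, so $C$ is an $r$-cluster.

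The *linear representation* $L(\Gamma)$ of a graph $\Gamma$ lists its vertices as Prim's algorithm selects them, one connected component after another. The *height* of a position is the length of its selecting edge, or $\infty$ at the start of a component. An *$r$-valley* is a maximal substring in which every position but the first has height at most $r$. We use the theorem of [1] in the following form.

**Theorem 1** [1]**:** The $r$-valleys of $L(\Gamma)$ are the $r$-clusters of $\Gamma$.

**Proof:** While an $r$-cluster is partly selected, an edge of length at most $r$ is available. The selected edge then has length at most $r$, so it cannot enter a new $r$-cluster. Thus the $r$-clusters are completed one at a time, and exactly their first positions have height above $r$. □

A minimum spanning tree may have vertices of large degree, whose removal shatters it. We replace it by several forests of small degree. Fix integers $t\ge1$ and $d\ge2$, and put $h=\lfloor\log_d n\rfloor+1$. For one threshold, decompositions like the next one are due to [7], with a fast construction in [10]. We need the same forest and the same exceptional set for every $r$.

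**Theorem 2:** For each nonempty $U\subseteq D$ there are a forest $T\subseteq G$ containing $U$, with degrees at most $d+2$, and a set $B\subseteq D$ with $|B|<|U|/d$, such that the following holds for every $r$. If two points of $U-B$ lie in one $r$-cluster of $D-B$, then they lie in one $r$-cluster of $T$.

**Proof:** Start with the points of $U$ as one-vertex trees. At every moment let $B$ be the set of vertices of degree $d+2$ in $T$. Take the edge lengths $r$ in increasing order, and repeat the following step for as long as possible. Find a path that has edges of length at most $r$, avoids $B$, and joins two different trees. Shorten it so that it still joins two different trees but has no interior vertex in $T$, and add it to $T$.

This keeps $T$ a forest with degrees at most $d+2$. Vertices outside $U$ enter with degree two, so all leaves belong to $U$. A tree with $b\ge1$ vertices of degree $d+2$ has at least $db+2$ leaves. Hence $d|B|<|U|$.

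The set $B$ only grows, so a path avoiding the final $B$ avoids it throughout. Suppose such a path joins two points of $U$ and has edges of length at most $r$. Once the lengths up to $r$ have been processed, its ends lie in one tree. At that moment $T$ has no edge longer than $r$. □

**Levels.** Put $U_0=D$. Apply Theorem 2 to $U_i$, always in the whole graph $G$, and call the results $T_i$ and $U_{i+1}$. Stop when $U_{p+1}$ is empty. Since $|U_i|\le n/d^i$, we have $p<h$.

The *level* $\lambda(x)$ is the largest $i$ with $x\in U_i$. Put $D_i=\{x:\lambda(x)\le i\}$, so that $D_p=D$. Write $C_i(x,r)$ for the $r$-cluster of $D_i$ containing $x$.

From now on $T$ is the disjoint union of $T_0,\dots,T_p$. Its vertices are called *nodes*, and each is labelled by its point of $D$. The *home* $\hat x$ is the node labelled $x$ in $T_{\lambda(x)}$. As $D_i$ avoids $U_{i+1}$, Theorem 2 gives:

$$\lambda(x)=\lambda(y)=i,\quad y\in C_i(x,r)\quad\Longrightarrow\quad \hat x,\hat y\text{ lie in one }r\text{-cluster of }T.\tag{1}$$

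For $u\in D_i$, the sets $C_i(u,r)$ grow with $r$. If any of them contains a point of level $i$, choose such a point in the smallest one that does, and call it the *$i$-representative* of $u$.

**Anchors.** For $x\in D_i$ and $a\notin D_i$, let $\delta_i(x,a)$ be the least $r$ for which $a$ is $r$-adjacent to a point of $C_i(x,r)$, or $\infty$ if there is none. The *$i$-anchors* of $x$ are the $t+1$ points with the smallest finite values of $\delta_i(x,\cdot)$. Ties are broken arbitrarily. If fewer values are finite, we take all those points.

**Pieces.** The components of $T$ are *pieces*. A piece $X$ with at least two nodes is split as follows. Root it, and repeatedly choose a deepest node whose remaining subtree has more than $|X|/d$ nodes, discarding that subtree. Fewer than $d$ nodes are chosen. Each chosen node becomes a piece. So does each component left by deleting the chosen nodes from $X$, and each such component has at most $|X|/d$ nodes. We continue recursively.

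A split cuts at most $d(d+2)$ edges. Each node lies in at most $h+1$ pieces, one of which is a singleton.

None of the above depends on the points to be removed. Now let $F\subseteq D$ with $|F|=f\le t$, and let $\hat F$ be the set of at most $fh$ nodes with labels in $F$. The maximal pieces disjoint from $\hat F$ are called *intact*, and they partition $T-\hat F$. They arise from splitting at most $fh^2$ pieces, which cuts at most $fh^2d(d+2)$ edges.

A *site* is a node outside $\hat F$ that is an end of one of these edges, or the home of a representative of a point of $F$. The number of sites is

$$k=O(fd^2h^2).\tag{2}$$

For a site $q$, let $X_q$ be its intact piece, and let $V_q(r)$ be the $r$-cluster of the tree $X_q$ containing $q$.

**Definition 2:** A point $x\notin F$ is *active at $r$* if $C_{\lambda(x)}(x,r)$ meets $F$. Otherwise its *island* is $C_i(x,r)$, where $i\le p$ is the largest level for which this set avoids $F$. □

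**Theorem 3:** Fix $F$ and $r$.

(a) Let $I=C_i(x,r)$ be the island of $x$, with $i$ as in Definition 2. No point of $I$ is active. Every point outside $I\cup F$ that is $r$-adjacent to $I$ is active. If such points exist, one of them is an $i$-anchor $a$ of $x$ with $\delta_i(x,a)\le r$. If none exists, $I$ is an $r$-cluster of $D-F$.

(b) The home of every active point lies in $V_q(r)$ for some site $q$.

**Proof:** (a) For $y\in I$ we have $C_{\lambda(y)}(y,r)\subseteq I$, so $y$ is not active. Let $a\notin I\cup F$ be $r$-adjacent to $I$. Its level $j$ exceeds $i$, and $C_j(a,r)=C_j(x,r)$. This set meets $F$ by the choice of $i$, so $a$ is active.

The points outside $I$ that are $r$-adjacent to $I$ are those with $\delta_i(x,\cdot)\le r$. The anchors include either all of them or $t+1$ of them. Hence the anchors include one outside $F$ whenever there is one. The last assertion is immediate.

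(b) Let $a$ be active, let $i=\lambda(a)$, and take $u\in F\cap C_i(a,r)$. The $i$-representative $y$ of $u$ exists and lies in this cluster. By (1), $T$ has a path from $\hat a$ to $\hat y$ with edges of length at most $r$. Follow it until it ends or is about to leave the intact piece containing $\hat a$. In either case the node reached is a site $q$, and $\hat a\in V_q(r)$. □

## 3 Low-Degree Forests *versus* Linear Representations

We now pass from one string to a family of strings.

**Definition 3:** Let $\mathcal W$ be a family of strings over $D$, in which letters may repeat. Its *size* is its total length. A substring stands for the set of its letters. We call $\mathcal W$ a *$(t,s)$-representation* if, whenever $|F|\le t$, every cluster of $D-F$ is a union of at most $s$ substrings. A *formula of size $s$* combines $s$ occurrences of substrings by union, intersection and difference. □

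The following is our main theorem.

**Theorem 4:** For all $t\ge1$ and $d\ge2$ there is a family $\mathcal W$ of size $O(tnh^3)$ with the following property. For every $F$ with $|F|=f\le t$, every cluster of $D-F$ is

(a) a union of at most $1+O(f^2d^3h^4)$ substrings, and

(b) the value of a formula of size at most $1+O(fd^2h^3)$.

For $f=0$ the one substring is a valley of $L(G)$.

**Proof:** The family has four kinds of strings, all written in terms of labels.

1. For each $i\le p$ we take a linear representation $P_i$ of $D_i$, with $P_p=L(G)$.
2. For each piece $X$ we take $L(X)$.
3. For each piece $X$ and each $i<p$ we form a tree $X^i$. For every $x\in D_i$ and every $i$-anchor $a$ of $x$ with $\hat a\in X$, attach to $\hat a$ a new leaf labelled $x$, by an edge of length $\delta_i(x,a)$. We take the subsequence $W(X,i)$ of $L(X^i)$ formed by the new leaves.
4. For each $0\le j<h$, cut $P_i$ into consecutive *blocks* of length $d^j$, the last possibly shorter. For each block $J$ of $P_i$ we take the subsequence $W(X,i,J)$ of $W(X,i)$ formed by the letters in $J$. Empty strings are omitted.

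There are at most $(t+1)nh$ triples $(i,x,a)$. Each gives a leaf in at most $h+1$ pieces, and each leaf occurs in at most $h+1$ strings. The first two kinds have total length $O(nh^2)$. This proves the size bound.

Fix $F$ and an $r$-cluster $K$ of $D-F$. If $K$ has no active point, Theorem 3(a) shows that it is an island, hence one valley of some $P_i$. When $F$ is empty this case always applies, with $i=p$.

Suppose now that $K$ has an active point. Let $Y_i$ be the union of the $r$-clusters of $D_i$ that meet $F$. It consists of at most $f$ valleys of $P_i$. For a site $q$, let $S_{q,i}$ consist of the new leaves in the $r$-cluster of $X_q^i$ containing $q$. By Theorem 1, $V_q(r)$ is a substring of $L(X_q)$ and $S_{q,i}$ is a substring of $W(X_q,i)$. The leaf for $(x,a)$ lies in $S_{q,i}$ exactly when $\hat a\in V_q(r)$ and $\delta_i(x,a)\le r$.

For a set $Q$ of sites, define the following set of points, reading nodes as their labels:

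$$R(Q)=\bigcup_{q\in Q}V_q(r)\ \cup\ \bigcup_{i<p}\Big(\Big(\bigcup_{q\in Q}S_{q,i}\Big)-Y_i\Big).\tag{3}$$

We claim that $R(Q)=K$ under the following condition:

$$\text{the labels of }Q\text{ lie in }K,\text{ and each active }a\in K\text{ has }\hat a\in V_q(r)\text{ for some }q\in Q.\tag{4}$$

First we show $R(Q)\subseteq K$. The labels of $V_q(r)$ avoid $F$ and are connected by edges of length at most $r$, so for $q\in Q$ they lie in $K$. If $x\in S_{q,i}-Y_i$, then $C_i(x,r)$ avoids $F$ and is $r$-adjacent to one of these labels. So $x\in K$.

Conversely, the active points of $K$ lie in $R(Q)$ by (4). Let $x\in K$ be inactive, with island $C_i(x,r)$. The island has no active point, so it is not all of $K$. Theorem 3(a) supplies an active $i$-anchor $a\in K$ with $\delta_i(x,a)\le r$. For $q\in Q$ with $\hat a\in V_q(r)$, we get $x\in S_{q,i}-Y_i$. This proves the claim.

By Theorem 3(b), the set of all sites with labels in $K$ satisfies (4). Formula (3) has size at most $k+h(k+f)$, so (2) gives (b).

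For (a), note that $D_i-Y_i$ consists of at most $f+1$ substrings of $P_i$. Each is the union of the maximal blocks it contains, of which there are at most $2dh$. For each such block $J$, the set $S_{q,i}\cap J$ is empty or a substring of $W(X_q,i,J)$. Hence $K$ is a union of at most $k+2kdh^2(f+1)$ substrings. □

With $d=2$ we obtain size $O(tn\log^3n)$, unions of $1+O(f^2\log^4n)$ substrings, and formulas of size $1+O(f\log^3n)$. With $d=\lceil n^{\varepsilon/3}\rceil$, for fixed $\varepsilon>0$, we obtain a $(t,O(t^2n^\varepsilon))$-representation of size $O(tn)$.

We next show how far these bounds are forced. Parts (c) and (d) adapt the grid and digit-reversal examples familiar from range searching [13,14].

**Theorem 5:** The following hold for complete graphs, where "every cluster" ranges over the clusters of $D-F$ for all $|F|\le t$.

(a) There is a constant $c>0$ such that, for large $n$ and $1\le t<n/2$, some data set needs size $\Omega(tn)$ to give every cluster a formula of size at most $c\sqrt n$.

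(b) If $t\le\sqrt n$ and the size is $n^{O(1)}$, some cluster needs a formula of size $\Omega(t)$.

(c) For fixed $t\ge1$ there are arbitrarily large data sets on which, for any single linear order of $D$, some cluster needs a formula of size $\Omega(n^{t/(t+1)})$.

(d) For every $s\ge1$ there are arbitrarily large data sets on which every $(1,s)$-representation has size $\Omega(n\log n/\log 2s)$, with an absolute constant.

**Proof:** We may concatenate a family into one string. If its length is $n^{O(1)}$, it has $n^{O(s)}$ formulas of size at most $s$.

(a) Put $b=\lfloor\sqrt{n/2}\rfloor$. Among the $n$ points choose $t+1$ *hubs* and $b^2$ *ordinary* points. Give each hub–ordinary pair any distance in $\{1,\dots,b\}$, and all other pairs distance $b+1$. If all hubs but $z$ are removed, then for $r\le b$ the $r$-cluster of $z$ is $\{z\}\cup\{x:\rho(z,x)\le r\}$. Thus the string and $(t+1)b$ formulas determine the data set.

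Suppose size $\ell\le n^2$ and formula size $s$ suffice for all $b^{(t+1)b^2}$ of these data sets. Then

$$(t+1)b^2\log b\le \ell\log(n+1)+O\big((t+1)bs\log n\big).$$

For $s\le c\sqrt n$ with $c$ small, this gives $\ell=\Omega(tn)$.

(b) Each set $D-F$ is a cluster of itself, and there are at least $\binom nt\ge n^{t/2}$ such sets.

(c) Take any $b\ge2$. Let the ordinary points be the vectors $x\in\{1,\dots,b\}^{t+1}$, with distance $x_j$ from the $j$th hub. All other distances are $b+1$. Restrict the given order to the ordinary points. Each of its $b^{t+1}-1$ neighboring pairs is separated by one of the $(t+1)(b-1)$ sets $\{x:x_j\le r\}$ with $1\le r<b$. As in (a), each such set is the ordinary part of a cluster.

Some cluster therefore separates at least $b^t/(t+1)$ neighboring pairs. A substring separates at most two of them, and a formula separates a pair only if one of its substrings does. Since $n=b^{t+1}+t+1$, the bound follows.

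(d) Let $D$ be the vertex set of a complete $2s$-ary tree of depth $\kappa\ge1$, so that $n\le2(2s)^\kappa$. A leaf reached from the root by digits $x_1,\dots,x_\kappa\in\{0,\dots,2s-1\}$ gets weight $1+\sum_jx_j(2s)^{j-1}$. Inner vertices get weight zero. The distance from a vertex to its parent is its weight, and all other distances exceed all weights.

A *line* is a set of $2s$ leaves that agree in all digits but one. There are $\kappa(2s)^{\kappa-1}$ lines, and two lines share at most one leaf. Given a line, let $v$ be its lowest common ancestor and $r$ its largest weight. Remove the parent of $v$, if there is one, and let $K$ be the $r$-cluster of $v$. The leaves of the line are consecutive in weight among the leaves below $v$. So they are the $2s$ heaviest members of $K$.

Write $K$ as a union of at most $s$ substrings, merging any that overlap in position. Within these substrings, consider successive occurrences of letters of the line. At least $2s-s=s$ such pairs of positions carry two different letters. All letters between the two positions are lighter than both. Different lines give different pairs.

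In each pair, the heavier position is the nearest heavier one to the left or to the right of the lighter position. A string of length $\ell$ therefore has at most $2\ell$ such pairs. Hence $2\ell\ge s\kappa(2s)^{\kappa-1}$, and $\ell\ge\kappa n/8$. □

Ties are inessential in these examples, since a small perturbation preserves all the clusters used. Adding a large constant to all distances makes them metric.

**Corollary:** Fix $0<\varepsilon<1/10$, and let $1\le t\le n^{1/5}$ and $s=\lceil t^2n^\varepsilon\rceil$. For large $n$, the least size of a $(t,s)$-representation is $\Theta(tn)$ in the worst case.

**Proof:** Use Theorem 4 with $d=\lceil n^{\varepsilon/4}\rceil$, and Theorem 5(a). □

## 4 Linear Representations *versus* Cluster Identification

Theorem 4 says that a suitable set $Q$ of sites exists. We now show that it can be taken to be a valley of one short string, which depends on $F$ but not on $r$. In this section $d=2$, so $k=O(f\log^2n)$.

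Break ties and replace the edge lengths by their ranks $1,\dots,m$. Every original threshold is then equivalent to a *half-integer* threshold $e+\frac12$, for an integer $0\le e\le m$.

**Lists and links.** For each level $i$, process the edges in increasing order while maintaining the clusters of $D_i$. Every current cluster *owns* a list, initially empty, which changes in two ways.

- If the edge joins the cluster to a point outside $D_i$, append that point unless it is already present.
- If the edge merges two clusters, their union inherits the list of the one with more points (either one in a tie). The missing entries of the other list are appended. The other list is stored and never changes again.

An entry appended at step $e$ gets a *stamp* in $(e,e+\frac12)$. All stamps are distinct, and they increase along each list. Thus at a half-integer $r$, the list owned by an $r$-cluster of $D_i$ holds exactly the outside points that are $r$-adjacent to it.

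Every edge of $G$ is a *link*, whose *time* is its rank. In addition, entries $j'<j$ of a list are joined by a link whenever $j'\le t+1$. Its time is the stamp of entry $j$. This link is *broken* if $F$ meets the cluster that owned the list at the end of the step that appended entry $j$. Edges of $G$ are never called broken. Whether a link is broken does not depend on $r$.

**The site graph.** Consider $L(X)$ for an intact piece $X$ containing sites. For each two successive sites, consider the positions after the first and up to the second, and cut just before one of greatest height. The part containing $q$ is its *territory* $Z_q$. Territories are disjoint. The *cell* of $q$ at $r$ is the substring $Z_q(r)=Z_q\cap V_q(r)$, which grows with $r$.

The cells have the same union as the sets $V_q(r)$. To see this, let $z\in Z_q\cap V_{q'}(r)$ with $q'\ne q$. If $q$ lies between $z$ and $q'$, or equals $z$, then it is in their valley. Otherwise that valley crosses the cut between $q$ and the next site toward $q'$. The cut has the greatest height between those two sites, so again the valley contains $q$. In both cases $z\in Z_q(r)$. With Theorem 3(b) we obtain, for all real $r$:

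$$\text{the home of a point active at }r\text{ lies in a cell at }r.\tag{5}$$

The *site graph* has the sites as vertices. For $q\ne q'$, let $\omega(q,q')$ be the least $r$ such that some unbroken link of time at most $r$ has ends $a,b$ with $\hat a\in Z_q(r)$ and $\hat b\in Z_{q'}(r)$. This is the length of the edge $qq'$, which is absent if no such $r$ exists. Let $L_F$ be a linear representation of a minimum spanning forest of the site graph. Its $r$-valleys are the $r$-clusters of that graph.

**Theorem 6:** Let $r$ be a half-integer. Two active points lie in one $r$-cluster $K$ of $D-F$ if and only if the sites whose territories contain their homes lie in one $r$-valley $Q$ of $L_F$. In that case $K=R(Q)$. The two points may coincide.

**Proof:** Take an unbroken link of time at most $r$ with both ends outside $F$. Either its ends are $r$-adjacent, or both are $r$-adjacent to an owner that avoids $F$ and is connected at $r$. So they lie in one $r$-cluster of $D-F$. The labels of a cell also lie in one such cluster. Hence so do the labels of all the cells of an $r$-valley. With (5), this proves the "if" direction.

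Conversely, take a simple path in $D-F$ between two active points, with edges of length at most $r$. It suffices to treat two successive active points $u,v$ on it. If they are neighbors on the path, their edge is a link and (5) applies.

Otherwise Theorem 3(a) shows that the points between them lie in one island $I$. Both $u$ and $v$ are in the list that $I$ owns at $r$. The earlier owners of this list are subsets of $I$, so its links of time at most $r$ are unbroken. Let $b$ be its first entry outside $F$. This entry has position at most $t+1$, so it equals or is linked to each of $u$ and $v$. It is active by Theorem 3(a). By (5), the sites of $u$, $b$ and $v$ lie in one $r$-valley.

The two directions together show that $Q$ satisfies (4). Hence $K=R(Q)$. □

Theorems 3(a) and 6 prove the correctness of the following procedure, which finds the $r$-cluster of a point $x\notin F$.

**Procedure** ClusterAfterRemoval$(F,x,r)$

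> Once for each $F$: find the sites, their territories, and $L_F$.
>
> **IF** $x$ is not active at $r$ **THEN**
>
> > find its island $I=C_i(x,r)$;
> >
> > **IF** $x$ has an $i$-anchor $a\notin F$ with $\delta_i(x,a)\le r$ **THEN** replace $x$ by $a$;
> >
> > **ELSE** output the valley $I$ of $P_i$ and stop.
>
> Find the site whose territory contains $\hat x$, and its $r$-valley $Q$ in $L_F$.
>
> Output $R(Q)$.

We analyze the procedure on a word RAM that can compare lengths, using three standard deterministic tools.

- A spanning forest can be maintained under edge insertions and deletions in $O(\log^2n)$ amortized time per update [15].
- A changing forest supports the following in $O(\log n)$ time: marking a vertex, finding a marked vertex in a given tree, and finding the next vertex on a path with given ends [16].
- A set of $N$ points in fixed dimension can be preprocessed in $N\log^{O(1)}N$ time and space, so that the points in an axis-parallel box are counted in $\log^{O(1)}N$ time [17].

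**Theorem 7:** For $1\le t<n$, a deterministic algorithm builds, in $\tilde O(tm)$ time, a family of strings of size $O(tn\log^3n)$ and an index of size $\tilde O(t\min\{m,tn\})$. Given $F$ with $1\le|F|=f\le t$, the index is updated in $\tilde O(f^2)$ time. After that, for any $x\notin F$ and any $r$, it returns the $r$-cluster of $x$ in $D-F$ in either of two forms:

- a formula of size $O(f\log^3n)$, in $\tilde O(f)$ time;
- a union of $O(f^2\log^4n)$ substrings, in $\tilde O(f^2)$ time.

Substrings are given by their end positions.

**Proof:** Build a separate structure for each of the parameters $1,2,4,\dots$, up to the first power of two that is at least $t$. This changes the bounds by a constant factor. Given $F$, use the smallest parameter that is at least $f$. We may thus assume $t<2f$ during updates and queries.

*Step 1: discarding edges.* We use the idea of vertex sampling [18,19], derandomized by codes as in [20]. Put $b=\lceil\log_2n\rceil$ and choose a prime $\pi$ with $4tb\le\pi\le8tb$. Give the points distinct polynomials of degree less than $b$ over $\mathbb F_\pi$.

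For each $z\in\mathbb F_\pi$, color every point by the value of its polynomial at $z$. Divide the edges into classes by the unordered pair of colors of their ends. Let $M_z$ be the union of the minimum spanning forests of the classes. A point meets at most $\pi$ classes, so $|M_z|\le\pi n$. Keep the edges that lie in at least half of the sets $M_z$. At most $2\pi n$ edges are kept, and the time is $\tilde O(tm)$.

Let $uv$ belong to the minimum spanning forest of $G-F$, where $|F|\le t$. For fewer than $2tb\le\pi/2$ values of $z$ does a point of $F$ share a color with $u$ or $v$. For every other $z$, the class of $uv$ is a subgraph of $G-F$, so $uv\in M_z$. Thus $uv$ is kept, and no $r$-cluster of any $D-F$ changes. We carry out all constructions on the kept graph, which is connected and has $m'=\tilde O(\min\{m,tn\})$ edges.

*Step 2: the forests.* To implement Theorem 2, process the edges in increasing order. Maintain a spanning forest of the graph $\Gamma$ formed on $D-B$ by the processed edges, and mark the vertices of the forest $T$ under construction. The invariant is that the marked vertices of each component of $\Gamma$ lie in one tree of $T$. It says exactly that no further path can be added.

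Suppose a new edge joins two components whose marked vertices lie in different trees. From each of its ends, walk along the spanning forest toward a marked vertex of that component, stopping at the first marked vertex. Add the resulting path to $T$, and delete from $\Gamma$ any vertex that enters $B$. This restores the invariant.

The walks take $O(n)$ steps in total, since each step adds an edge to $T$. Each edge is inserted into $\Gamma$ and deleted from it at most once. All levels therefore cost $\tilde O(m')$.

*Step 3: strings and index.* When two lists merge, charge each entry of the smaller cluster's list to an edge joining that entry to the cluster. The cluster at least doubles, so an edge is charged $O(\log n)$ times per level. Hence there are $\tilde O(m')$ entries and $\tilde O(tm')$ links.

For the same reason, a point belongs to owners of only $O(\log^2n)$ lists. For each of these lists, record its length just before the step at which the point joined its owner, or zero if the point was its initial owner.

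The same pass finds the representatives and the anchors. The points of a cluster receive its new outside neighbors as anchors until they have $t+1$. This costs $\tilde O(t)$ per merger and $\tilde O(1)$ per anchor. The strings of Theorem 4 are then built in $\tilde O(tn)$ time. We store search trees for the heights and, for each subsequence, the positions of its letters in its parent string. Each substring used in Theorem 4 can then be located in $\tilde O(1)$ time.

Concatenate the strings $L(X)$, so that each node has $O(\log n)$ positions. For each link $ab$, in both orientations, store all triples (position of $\hat a$, position of $\hat b$, time) for range counting. For each list, store all pairs (index of an entry, position of its home) in the same way. The total time and space of this step are $\tilde O(tm')$.

*Step 4: counting unbroken links.* Given $F$, the sites and territories are found in $\tilde O(f)$ time. Let $A(q,q',r)$ be the number of links of time at most $r$, broken or not, whose ends have homes in $Z_q(r)$ and $Z_{q'}(r)$. This is one range count.

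For a set $g$ of sites, let $N(g,r)$ be the number of unbroken links among those counted by

$$\sum_{q\in g,\ q'\notin g}A(q,q',r).\tag{6}$$

We compute it by subtracting the broken links. These occur in only $O(f\log^2n)$ lists. Owners grow, so in each such list the broken links are those whose later entry comes after some position $j_0$. The records of Step 3 give $j_0$. We also locate the points of $F$ in these lists once, in $\tilde O(f^2)$ time in all.

The key fact is that *an end $a\notin F$ of a broken link is already active at the time of that link*. Indeed, at that time $a$ is adjacent to a connected owner that meets $F$, and this owner lies in some $D_i$ with $i<\lambda(a)$. By (5), $\hat a$ lies in a cell from then on.

Call an entry *inside* if its home lies in a territory of $g$. Call it *outside* if it is neither inside nor in $F$. By the key fact, a broken link of time at most $r$ contributes to (6) exactly when one end is inside and the other is outside.

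Let $\alpha_j$ and $\beta_j$ count the inside and outside entries among the first $j$ entries of a list, and put $\tau=\min\{j,t+1\}$. The number of links among these entries with one end inside and one outside is

$$c_j=\alpha_j\beta_j-(\alpha_j-\alpha_\tau)(\beta_j-\beta_\tau).$$

Let $j$ be the number of entries with stamps at most $r$. For this list we subtract $c_j-c_{j_0}$ if $j>j_0$, and nothing otherwise. Each value $\alpha_j$ takes $|g|$ range counts, and $\beta_j$ then follows from the positions of $F$. Hence $N(g,r)$ is computed in $\tilde O(|g|f)$ time.

*Step 5: the string $L_F$.* Run Borůvka's algorithm on the site graph. In each round, every group $g$ of sites needs a shortest edge leaving it. The function $N(g,\cdot)$ is nondecreasing, and the length $r_g$ of such an edge is the least $r$ with $N(g,r)>0$. Binary search over the ranks and stamps finds $r_g$, or shows that no edge leaves $g$. The edge itself is found in one of two ways.

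- Suppose $r_g$ is a stamp. Cells change only at ranks, so the edge comes from a link of time exactly $r_g$. There are at most $t+1$ such links, and we inspect them all.
- Suppose $r_g$ is a rank. By the key fact, a broken link is counted from its own stamp onward or not at all, so none begins to be counted at $r_g$. We may therefore take any pair $q\in g$, $q'\notin g$ with $A(q,q',r_g)>A(q,q',r_g-\frac12)$. Such a pair exists because $N(g,\cdot)$ increases at $r_g$.

As usual, the chosen edges can close a cycle only if they have equal lengths, and one edge of each such cycle is dropped. The groups are disjoint, so a round takes $\tilde O(kf)=\tilde O(f^2)$ time. After $O(\log n)$ rounds we have a minimum spanning forest, and from it $L_F$.

*Step 6: queries.* Translate $r$ into a half-integer by binary search, and locate the valleys forming the sets $Y_i$. These show whether $x$ is active and, if it is not, the level of its island. The procedure then inspects at most $t+1$ anchors and finds $Q$, in $\tilde O(f)$ time. Each substring of the output costs $\tilde O(1)$ more. □

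## 5 Applications

We give two consequences. Both are worst-case guarantees, and we report no experiments.

**Minimax distances under vertex failures:** The minimax distance of $x$ and $y$ in $G-F$ is the least $r$ at which they share an $r$-cluster. It is the height at which single linkage merges them. Two points share an $r$-cluster exactly when the procedure ends with the same island for both, or with the same valley $Q$. Binary search over the ranks therefore gives the exact minimax distance of any two distinct remaining points in $\tilde O(f)$ time, after the single $\tilde O(f^2)$ update.

Connectivity under vertex failures is the special case of equal lengths. Under the conjectures used in [8, Theorem 1.2], any oracle for it with polynomial preprocessing needs $f^2/n^{o(1)}$ time for an update and a query together. It also needs $f/n^{o(1)}$ time per query if its update time is polynomial in $fn^{o(1)}$. Under those conjectures, our update and query times are optimal up to factors $n^{o(1)}$.

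**Masking sequence regions:** Let $D$ consist of the occurrences of fragments of $w$ bases in a set of upstream sequences, with any fixed symmetric distance. Masking a stretch of $\ell$ bases, such as a suspected repeat, removes at most $\ell+w-1$ fragments. Once the distances are known, an index built in $\tilde O(tn^2)$ time serves every collection of masks that removes at most $t$ fragments. A collection that removes $f$ fragments costs $\tilde O(f^2)$ time, whereas a new run of Prim's algorithm on the distance matrix costs order $n^2$.

## 6 Discussion

The correspondence between clusters and substrings survives the removal of points, but its form has to change. One order must give way to a family of strings, and one valley to a few. Theorems 4 and 5 determine the necessary size up to logarithmic factors for $t\le n^{1/5}$, and up to a constant factor in the range of the Corollary.

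Two gaps remain. Our formulas have size $\tilde O(f)$, which matches Theorem 5(b) up to logarithmic factors, but our plain unions use $\tilde O(f^2)$ substrings. Also, the strings have size $\tilde O(tn)$, while the index that searches them may have size $\tilde O(t^2n)$. For one threshold the extra factor $t$ can be avoided [8], and we do not know whether this is possible for all thresholds with the same update time. Finally, the method takes the removed set as input, so deciding which points are noise is left to the application.
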